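# Admissible Model Selection for Uplift Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uplift regression estimates the difference between the regression coefficients of a treatment and a control group. Its features and shrinkage factors are usually chosen from the data. In ordinary Gaussian regression, a data-dependent choice among finitely many linear estimators is never admissible: another estimator has uniformly no larger, and somewhere smaller, mean squared error. We show that uplift regression is different. We assume fixed full rank designs, Gaussian errors with known variances, and finitely many proper Bayes candidates satisfying a moment condition, such as ridge regressions on subsets of features. For selection rules defined by finitely many linear inequalities, we prove that the selected estimator is admissible if and only if the rule is a linear decision list in the pooled regression coefficients. For polynomial inequalities we give one necessary and one sufficient condition. It follows that ordered backward elimination in the pooled regression is admissible, while featurewise screening, the lasso and all-subsets AIC are inadmissible selectors as soon as there are two features. For a fixed number of features we also construct estimators which are admissible at every sample size and consistently discard the features irrelevant in both groups, provided that no relevant coefficients cancel exactly in the pooled regression.

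## 1 Introduction

An uplift model predicts how much an action, such as a discount or a therapy, changes the response of an individual. This change is often small compared with the noise, so the choice of estimator matters. Rudaś and Jaroszewicz [21] showed, for orthogonal designs with at least six features, that the difference of two least squares estimators is improved by shrinking both with jointly chosen factors. This raises a more basic question: which ways of letting the data choose an uplift model leave no room for further improvement?

An example shows that the answer is not obvious. Suppose that the features are orthonormal in both groups and the errors are standard normal. Three analysts estimate each uplift coefficient by half the difference between the fitted treatment and control coefficients if they keep the feature, and by zero otherwise.

- The first keeps a feature when the *difference* of its two fitted coefficients exceeds 2 in absolute value.
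- The second keeps it when their *sum* does.
- The third finds the last feature whose sum does, and keeps it together with all earlier features.

We will see that the first estimator can always be improved. The second cannot be improved when there is one feature, but can when there are two or more. The third cannot be improved for any number of features.

We now fix the notation, following [21]. Superscripts $T$, $C$ and $U$ refer to treatment, control and uplift, and $'$ denotes transposition. We observe

$$y^T=X^T\beta^T+\varepsilon^T,\qquad y^C=X^C\beta^C+\varepsilon^C,$$

where the design matrices are fixed and have full column rank $p$. The errors are independent, centered and normal, with known variances $(\sigma^T)^2$ and $(\sigma^C)^2$. The target is $\beta^U=\beta^T-\beta^C$. The risk of an estimator is $\mathrm E\|X\hat\beta^U-X\beta^U\|^2$, where $X$ stacks the two designs. We consider only estimators with everywhere finite risk. One estimator *dominates* another if its risk is nowhere larger and somewhere smaller. An undominated estimator is *admissible*.

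Let $\hat\beta^T,\hat\beta^C$ be the least squares estimators and $V^T,V^C$ their covariance matrices. The *double regression estimator* $\hat\beta^U_d=\hat\beta^T-\hat\beta^C$ has covariance $V=V^T+V^C$. The *pooled estimator* is

$$\hat\beta^P=V^P\left((V^T)^{-1}\hat\beta^T+(V^C)^{-1}\hat\beta^C\right),\qquad V^P=\left((V^T)^{-1}+(V^C)^{-1}\right)^{-1}.$$

When $\sigma^T=\sigma^C$, it is the least squares fit to all the data with the group labels hidden. The estimators $\hat\beta^U_d$ and $\hat\beta^P$ are uncorrelated and jointly sufficient.

Put $u=V^{-1/2}\hat\beta^U_d$ and $v=(V^P)^{-1/2}\hat\beta^P$, and write $\hat\beta^U=V^{1/2}\delta(u,v)$. The problem becomes

$$z=(u,v)\sim N(\mu,I),\qquad \mu=(\theta,\eta)\in\mathbb R^p\times\mathbb R^q,\qquad R(\mu,\delta)=\mathrm E(\delta-\theta)'Q(\delta-\theta),\tag{1}$$

with $q=p$ and $Q=V^{1/2}X'XV^{1/2}$. We allow any $q$ and any positive definite $Q$, and write $d=p+q$. Theorems 1 and 2 therefore also apply to a single treatment effect, and to any subvector of coefficients in a Gaussian linear model with known variance.

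The goal of this paper is to determine when a choice among finitely many estimators of $\theta$ is admissible among *all* estimators. For proper Bayes candidates satisfying a moment condition and rules with linear boundaries, we give a complete answer. It depends only on the geometry of the rule.

### 1.1 Literature overview

Linear uplift estimators were compared in [20] and their shrinkage versions in [21]. For estimation of a normal mean matrix, Matsuda and Strawderman [17] give estimators improving every linear combination of the columns, and Matsuda [16] proves a corresponding oracle inequality. These results bound the risk of particular estimators. They do not characterize the estimators which cannot be improved.

When the whole mean vector is estimated, selection is well understood. Sclove, Morris and Radhakrishnan [22] improved on pre-test estimators. Brown [7] proved that every admissible estimator is generalized Bayes, hence analytic. Kempthorne [14] obtained admissibility results for variable selection, but with competitors restricted to other selection procedures.

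Nuisance parameters make the problem harder. Cohen [8] found the admissible linear estimators of a linear combination of normal means. Portnoy [18] and Berger [2] studied invariant and generalized Bayes estimators of one coordinate of a location vector. Closest to our question, Andrews and Mikusheva [1] show that admissible estimators in weakly identified Gaussian experiments are continuous when the strength of identification is bounded. They also note that without this bound a limit of Bayes estimators can be a step function. We know of no earlier characterization of the selection rules which are admissible in (1).

Several of our ingredients are classical. The sufficiency proof adapts the half-space argument for tests in exponential families [3,24], applied in stages as in stepwise Bayes arguments [13]. The necessity proof starts from Stein's condition for admissibility [23,11]. Decision lists are due to Rivest [19], and lists of half-spaces are studied in [26]. Screening with a statistic independent of the comparison of interest is established practice in multiple testing [9]. Our main new step is to show that a Bayes estimator can imitate a switch between models only if its marginal density grows extremely fast nearby, and to turn this growth into a geometric obstruction.

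Section 2 collects the facts about admissibility that we need. Section 3 states the results, Section 4 applies them to common procedures, and Section 5 concludes. Proofs of the theorems are in the Appendix.

## 2 Admissibility in linear regression

### 2.1 Bayes estimators

Let $\varphi$ denote the standard normal density in any dimension. For a nonzero finite measure $\Lambda$ on $\mathbb R^d$ put

$$L_\Lambda(z)=\int e^{\mu'z-\|\mu\|^2/2}\,\Lambda(d\mu),\qquad F_\Lambda=\log L_\Lambda,\qquad \delta_\Lambda=\nabla_uF_\Lambda .$$

Then $L_\Lambda\varphi$ is the marginal density of $z$, and $\delta_\Lambda$ is the Bayes estimator of $\theta$. The function $L_\Lambda$ is entire and $F_\Lambda$ is convex. Moreover,

$$-C_\Lambda(1+\|z\|)\le F_\Lambda(z)\le C_\Lambda+\|z\|^2/2\tag{2}$$

for some constant $C_\Lambda$. By convexity and (2), $\delta_\Lambda$ grows at most linearly.

Ordinary regression is the case $q=0$. There we use the following result.

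**Brown's theorem** [7, Theorem 3.1.1]. *If $q=0$, every admissible estimator equals $\nabla\log L_\Lambda$ almost everywhere, for a possibly infinite measure $\Lambda$ such that $L_\Lambda$ is finite everywhere.*

Such an $L_\Lambda$ is again entire. Thus, in ordinary regression, an admissible estimator which agrees with a given linear estimator with positive probability agrees with it almost surely. Similarly, each of its coefficients is zero with probability either 0 or 1.

### 2.2 Stein's condition

Define

$$D(\delta,\Lambda)=\int\|\delta-\delta_\Lambda\|^2L_\Lambda\varphi\,dz .$$

If $Q=I$ and $\delta_\Lambda$ has finite Bayes risk, then

$$D(\delta,\Lambda)=\int\big(R(\mu,\delta)-R(\mu,\delta_\Lambda)\big)\,\Lambda(d\mu).\tag{3}$$

For other $Q$ the same identity holds with the norm induced by $Q$. We need the following form of the results of Blyth, Stein and Farrell [4,23,11]. A short proof is included in the Appendix.

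**Lemma 1.** *An estimator $\delta$ is admissible in (1) if and only if $\inf D(\delta,\Lambda)=0$, where the infimum is over finitely supported measures with $\Lambda(\{0\})\ge1$.*

In particular, admissibility does not depend on $Q$.

## 3 Admissible selection for uplift regression

### 3.1 Selection rules

Let $\delta_1,\dots,\delta_k$ be distinct estimators, called *candidates*. A *selection rule* is a measurable map $\ell:\mathbb R^d\to\{1,\dots,k\}$. It defines the *selected estimator* $\delta_{\ell(z)}(z)$. We identify rules which agree almost everywhere.

**Assumption A.** *Each $\delta_i$ is the Bayes estimator of a probability measure $\Pi_i$ such that*

$$\int(1+\|\theta\|^2)\,e^{a'\eta}\,\Pi_i(d\mu)<\infty\qquad\text{for all }a\in\mathbb R^q .$$

*If all candidates have bounded risk, the factor $1+\|\theta\|^2$ may be omitted.*

All Gaussian priors qualify, including degenerate ones. The candidates can therefore be ridge regressions on any subsets of features, with any positive definite penalties, which may couple the two groups.

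**Definition 1.** *A rule is* semialgebraic *if each set $\{\ell=i\}$ is a Boolean combination of finitely many polynomial inequalities. It is* polyhedral *if the polynomials can be taken of degree at most one. It is* blind *if it depends on $v$ only. A* blind decision list *is a finite rule of the form*

$$\text{if }a_1'v>b_1\text{ choose }i_1;\quad\text{else if }a_2'v>b_2\text{ choose }i_2;\quad\dots;\quad\text{else choose }i_m .$$

A candidate may appear in the list several times. Our main result is the following.

**Theorem 1.** *Suppose that Assumption A holds and the selection rule is polyhedral. Then the selected estimator is admissible if and only if the rule is a blind decision list.*

*The "only if" part requires only that each candidate be affine or the Bayes estimator of a probability measure.*

Thus admissible uplift estimators can be discontinuous, and need not be generalized Bayes. Blindness is necessary for this, but it is not sufficient.

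### 3.2 Rules with curved boundaries

Theorem 1 follows from three more general statements. To formulate them we need two geometric notions.

**Definition 2.** *A blind rule is* nested *if there are convex sets $\mathbb R^q=K_0\supset K_1\supset\dots\supset K_m=\emptyset$ such that the rule is constant on each $K_{l-1}\setminus K_l$.*

*The* switching set *$J\subset\mathbb R^q$ of a blind rule consists of the points having no neighborhood on which the rule is almost everywhere constant. A* trap *is a nonempty open convex semialgebraic set $K\subset\mathbb R^q$ such that*

$$K\subset\operatorname{conv}(J\cap K).$$

Every blind decision list is nested. Inside a trap a list cannot make progress, because every open half-space that meets $K$ also meets $J\cap K$.

**Theorem 2.** *Suppose that each candidate is affine or the Bayes estimator of a probability measure.*

*(a) If the selected estimator is admissible, the rule is blind.*

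*(b) If Assumption A holds and the rule is nested, the selected estimator is admissible.*

*(c) If the rule is blind and semialgebraic and has a trap, the selected estimator is inadmissible.*

Part (c) is the difficult one. Under Assumption A, a blind rule gives an admissible estimator conditionally on every value of $v$, so no conditional argument can prove it. The idea is as follows. By Lemma 1, an admissible estimator is very close to some $\delta_\Lambda$. At a switching point, such closeness forces $F_\Lambda$ to take enormously larger values nearby. In a trap, convexity transfers these values to another switching point, where the argument repeats. The resulting growth contradicts (2).

### 3.3 Admissible estimators with exact zeros

Although decision lists are special, they can approximate any blind rule.

**Lemma 2.** *For pairwise disjoint compact sets $E_1,\dots,E_k\subset\mathbb R^q$, some blind decision list chooses $i$ on $E_i$ for every $i$. Consequently, for every blind rule, bounded parameter set and $\epsilon>0$, some blind decision list agrees with the rule with probability at least $1-\epsilon$ throughout that set.*

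This lets us combine admissibility with a version of the oracle property of [10]. Consider a sequence of experiments of total size $n$, with $p$ and the variances fixed, such that

$$\tfrac1nX^{T\prime}X^T\to\pi G,\qquad \tfrac1nX^{C\prime}X^C\to(1-\pi)G,\tag{4}$$

where $0<\pi<1$ and $G$ is positive definite. This is the usual behavior under random assignment. Put

$$w=\frac{\pi(\sigma^T)^{-2}}{\pi(\sigma^T)^{-2}+(1-\pi)(\sigma^C)^{-2}},\qquad S=\{j:\beta_j^T\ne0\text{ or }\beta_j^C\ne0\}.$$

Let $\hat\beta^U_{d,S}$ be double regression fitted on the features in $S$ only.

**Theorem 3.** *Under (4) there are estimators $\hat\beta^U_n$, each admissible in its own experiment, with the following property. For all fixed $\beta^T,\beta^C$ such that $w\beta_j^T+(1-w)\beta_j^C\ne0$ for every $j\in S$,*

$$\mathrm P\left(\{j:(\hat\beta^U_n)_j\ne0\}=S\right)\to1,\qquad \sqrt n\,(\hat\beta^U_n-\hat\beta^U_{d,S})\to0\ \text{ in probability}.$$

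By Section 2.1, admissible estimators cannot select features consistently in ordinary regression.

There is a limit in uplift regression as well. By Lemma 3 in the Appendix, the pattern of zeros of any admissible estimator is a function of $v$. Its distribution therefore depends only on $\mathrm E\hat\beta^P$. This is why Theorem 3 excludes exact cancellations, and why it recovers $S$ rather than the support of $\beta^U$. The theorem also says nothing about maximal risk, which is known to be poor for sparse estimators [15].

## 4 Examples

### 4.1 Choosing features

Let the designs be arbitrary. For each subset of features, take as candidate the difference of two ridge regressions on that subset, with fixed positive penalties. By Theorem 2(a), only rules based on $\hat\beta^P$ can be admissible. In particular, selecting features by significance tests on the coordinates of $\hat\beta^U_d$ is inadmissible.

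*Ordered backward elimination.* Fix thresholds $c_j>0$. Keep features $1,\dots,j$, where $j$ is the largest index with $|\hat\beta^P_j|>c_j$, and keep none if there is no such index. This is a blind decision list with $2p$ tests, so the estimator is admissible.

*Screening, the lasso and information criteria.* Let $p\ge2$, and consider the following rules:

- keep the features with $|\hat\beta^P_j|>c_j$;
- keep the features chosen by the lasso in the pooled regression, with a fixed positive penalty;
- minimize, over all subsets, the pooled residual sum of squares plus a positive multiple of the subset size, as AIC and BIC do.

In the pooled regression, observations are weighted by their inverse variances. All three rules are blind and semialgebraic. Each keeps all features when all $|\hat\beta_j^P|$ are large. Each keeps a single feature on open sets lying arbitrarily far along either direction of every coordinate axis, within a bounded distance of that axis.

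Every open half-space contains open sets of both kinds, and hence meets $J$. Therefore $\operatorname{conv}J=\mathbb R^p$ is a trap, and all three selected estimators are inadmissible.

In the rest of this subsection and the next, assume the orthogonal design of [21, Theorem 1]: $X^{T\prime}X^T=X^{C\prime}X^C=I$ and $\sigma^T=\sigma^C=1$. Then

$$u=(\hat\beta^T-\hat\beta^C)/\sqrt2,\qquad v=(\hat\beta^T+\hat\beta^C)/\sqrt2 .$$

*A Stein phenomenon with two targets.* For $0<a<1$ and $c>0$, the estimator $a\,u_j\mathbf 1\{|v_j|>c\}$ is admissible for $\theta_j$ by Theorem 1. Two such estimators, used in two independent problems, are jointly inadmissible, since together they form the screening rule above.

*A smaller trap.* Let $p=2$ and apply AIC to the pooled regression with models $\emptyset$, $\{1\}$ and $\{1,2\}$. The rule compares $v_1^2+v_2^2$, $v_2^2+2$ and $4$. Its switching set contains the arcs $\{\|v\|=2,\ v_1^2\le2\}$ and the rays $\{v_2^2=2,\ v_1^2\ge2\}$. The strip $|v_2|<2$ is therefore a trap. Ordering the models does not by itself ensure admissibility.

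### 4.2 Choosing shrinkage factors

Consider the estimators $\alpha^T\hat\beta^T-\alpha^C\hat\beta^C$ of [21]. They correspond to $\delta=au+bv$, with $a=(\alpha^T+\alpha^C)/2$ and $b=(\alpha^T-\alpha^C)/2$. Suppose that

$$(\alpha^T)^2+(\alpha^C)^2<\alpha^T+\alpha^C,\tag{5}$$

which is the interior of Cohen's region [8]. Then $\begin{pmatrix}a&b\\ b&1-a\end{pmatrix}$ has trace one and positive determinant. Its eigenvalues lie in $(0,1)$, so it is the posterior mean matrix of a Gaussian prior on each pair $(\theta_j,\eta_j)$. Hence Assumption A holds.

The jointly chosen factors of [21] depend on the data through $b^{TT}=\|\hat\beta^T\|^2$, $b^{TC}=\hat\beta^{T\prime}\hat\beta^C$ and $b^{CC}=\|\hat\beta^C\|^2$. For a finite grid of factors we can classify all semialgebraic choices of this kind.

**Corollary 1.** *Under the orthogonal design, let a semialgebraic function of $(b^{TT},b^{TC},b^{CC})$ choose among finitely many pairs satisfying (5). The resulting estimator is admissible if and only if the choice depends, almost everywhere, only on $b^{TT}+2b^{TC}+b^{CC}$.*

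*Proof.* This sum equals $2\|v\|^2$. The rule is invariant under simultaneous orthogonal transformations of $u$ and $v$. If it is blind, averaging over these transformations shows that it depends only on $\|v\|$. Theorem 2(a) now gives necessity. Conversely, restriction to a generic ray shows that a semialgebraic rule depending only on $\|v\|$ changes its value at finitely many radii. It is nested, with balls as the convex sets, so Theorem 2(b) applies. ∎

The estimator $\hat\beta^U_{SMSE}$ of [21], whose factors vary continuously, is also inadmissible under this design, for every $p$. Solving equations (15) of [21] gives

$$\delta=u-pZ(Z'Z+pI)^{-1}(1,0)'=u-\tfrac p2\nabla_u\log P,$$

where $Z=[u\,|\,v]$ and $P=\det(Z'Z+pI)$. If it were admissible, Lemma 3 would give, for almost every $v$, an entire function $L$ with $L(u)^2P(u,v)^p=e^{u'u}$. This is impossible, because $P(\cdot,v)$ is a nonconstant polynomial and has complex zeros.

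### 4.3 Choosing a shrinkage target

Admissible selection can also dominate double regression. For $p\ge5$, Strawderman [25] constructed a proper Bayes estimator $\delta_*(u)$ with $\mathrm E\|\delta_*-\theta\|^2\le p$ for all $\theta$.

**Corollary 2.** *Let $p\ge5$ and let $X^{T\prime}X^T$ and $X^{C\prime}X^C$ be proportional. If a blind decision list chooses $c(v)$ from a finite subset of $\mathbb R^p$, then*

$$\delta=c(v)+\delta_*(u-c(v))$$

*is admissible and dominates double regression.*

*Proof.* The candidates have bounded risk and are Bayes for translates of Strawderman's prior, with $\eta=0$. So $\delta$ is admissible by Theorem 1. Here $Q$ is a multiple of $I$, and conditioning on $v$ shows that the risk is at most that of $u$. The two risks are not identical, since $u$ is inadmissible. ∎

By Lemma 2, $c(v)$ can approximate in probability any guess of the uplift computed from the pooled coefficients, for example a multiple of them.

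## 5 Conclusions and future work

For Gaussian uplift regression with known variances and candidates satisfying Assumption A, we have characterized the admissible polyhedral selection rules: they are exactly the decision lists in the pooled coefficients. Hard decisions and exact zeros, which admissibility excludes in ordinary regression, are thus possible when only the effect of an action is estimated.

Several questions remain open. Our inadmissibility proof does not exhibit a better estimator, and the possible gain may be very small. For curved boundaries we have not shown that parts (b) and (c) of Theorem 2 cover all blind rules. For unpenalized least squares candidates we have only necessary conditions. Finally, the lists constructed in Lemma 2 can be very long, and we have not treated rules which use estimated variances.

## A Proof of Lemma 1

Suppose that $\tilde\delta$ dominates $\delta$. By strict convexity, $(\delta+\tilde\delta)/2$ has risk nowhere larger than that of $\delta$, and smaller by some $\gamma>0$ at $\mu=0$. The right side of (3) is then at least $\gamma$ whenever $\Lambda(\{0\})\ge1$. Since the norm induced by $Q$ is equivalent to the Euclidean norm, the infimum is positive.

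Conversely, let $\delta$ be admissible and $\epsilon>0$. On $L^2(\varphi;\mathbb R^p)$ define

$$f_\mu(\tilde\delta)=R(\mu,\tilde\delta)-R(\mu,\delta)+\epsilon\mathbf 1\{\mu=0\},$$

allowing the value $+\infty$. These functions are convex and, by Fatou's lemma, lower semicontinuous. The sets $\{f_\mu\le\gamma\}$, for $\mu\in\mathbb R^d$ and $\gamma>0$, are therefore weakly closed. Those with $\mu=0$ are bounded, hence weakly compact. By admissibility, the intersection of all these sets is empty. So there are $\gamma>0$ and distinct points $\mu_0=0,\mu_1,\dots,\mu_m$ such that $\max_if_{\mu_i}>\gamma$ everywhere.

The vectors $x\in\mathbb R^{m+1}$ for which some $\tilde\delta$ satisfies $x_i\ge f_{\mu_i}(\tilde\delta)$ for all $i$ form a convex set. It is disjoint from $\{x:\max_ix_i<\gamma\}$. Separating these sets gives weights $w_i\ge0$ of sum one such that $\sum_iw_if_{\mu_i}(\tilde\delta)\ge\gamma$ for every $\tilde\delta$ with finite risk.

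Taking $\tilde\delta=\delta$ shows that $w_0>0$. Let $\Lambda$ put mass $w_i/w_0$ at $\mu_i$. Taking $\tilde\delta=\delta_\Lambda$, which is bounded, shows that the right side of (3) is at most $\epsilon$. ∎

From now on we take $Q=I$.

## B Proof of Theorem 2

### B.1 Part (a)

**Lemma 3.** *If $\delta$ is admissible, then for almost every $v$ there is an entire function $L_v$, positive on $\mathbb R^p$, such that $\delta(u,v)=\nabla\log L_v(u)$ for almost every $u$.*

*Proof.* By Lemma 1, choose finitely supported $\Lambda_n$ with $\Lambda_n(\{0\})\ge1$ and $D(\delta,\Lambda_n)\le2^{-n}$. Define measures on $\mathbb R^p$ by

$$\Lambda_n^v(A)=\int_{A\times\mathbb R^q}e^{\eta'v-\|\eta\|^2/2}\,\Lambda_n(d\mu).$$

They are finitely supported, have mass at least one at zero, and satisfy $L_{\Lambda_n^v}(u)=L_{\Lambda_n}(u,v)$. Thus

$$D(\delta,\Lambda_n)=\int D(\delta(\cdot,v),\Lambda_n^v)\,\varphi(v)\,dv .$$

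Summing over $n$ shows that $D(\delta(\cdot,v),\Lambda_n^v)\to0$ for almost every $v$.

For almost every $v$, the integral $\int\|\delta(u,v)\|^2e^{\theta'u}\varphi(u)\,du$ is finite at all $\theta\in\mathbb Z^p$, and hence at all $\theta$ by convexity. So $\delta(\cdot,v)$ has finite risk. It is admissible by Lemma 1 with $q=0$, and Brown's theorem applies. ∎

In the rest of this appendix $\delta$ is the selected estimator. The candidates are distinct real analytic functions, so any two agree only on a null set. For almost every $v$, any two sections $\delta_i(\cdot,v)$ therefore agree only on a null set of $u$.

Suppose that $\delta$ is admissible. The analytic function given by Lemma 3 agrees with some $\delta_i(\cdot,v)$ on a set of positive measure, and hence everywhere. It follows that $\ell(u,v)=i$ for almost every $u$. So the rule is blind. ∎

### B.2 Part (b)

Write $L_i=L_{\Pi_i}$. For $a\in\mathbb R^q$, let $\Pi_i^a$ be the image of the measure $e^{a'\eta+\|a\|^2/2}\,\Pi_i(d\mu)$ under $(\theta,\eta)\mapsto(\theta,\eta+a)$. Then

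$$L_{\Pi_i^a}(z)=e^{a'v}L_i(z),$$

so the Bayes estimator of $\Pi_i^a$ is still $\delta_i$.

By Assumption A, $\Pi_i^a$ is finite and the risks of all candidates are integrable with respect to it. Indeed, these risks are at most $C(1+\|\mu\|^2)$, and in the second case of the assumption they are bounded. The risk of $\delta$ is at most their sum, so it is integrable too.

Let $R(\mu,\tilde\delta)\le R(\mu,\delta)$ for all $\mu$. We show by induction on $l$ that $\tilde\delta=\delta$ almost everywhere on $\{v\notin K_l\}$. For $l=0$ there is nothing to prove.

Assume the claim for $l-1$, and let $i$ be the value of the rule on $K_{l-1}\setminus K_l$. Let $g(v)=a'v-b$ satisfy $g\le0$ on $K_l$. Applying (3) to $e^{-tb}\Pi_i^{ta}$, for $t>0$, gives

$$\int e^{tg}\|\tilde\delta-\delta_i\|^2L_i\varphi\,dz\le\int e^{tg}\|\delta-\delta_i\|^2L_i\varphi\,dz<\infty .$$

The contributions of $\{v\notin K_{l-1}\}$ cancel. On $K_{l-1}\setminus K_l$ the right integrand vanishes, and on $K_l$ we have $e^{tg}\le1$. Hence

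$$\int_{\{v\in K_{l-1}\}}e^{tg}\|\tilde\delta-\delta_i\|^2L_i\varphi\,dz\le D(\delta,\Pi_i)<\infty .$$

Letting $t\to\infty$ shows that $\tilde\delta=\delta_i=\delta$ almost everywhere on $\{v\in K_{l-1},\ g(v)>0\}$.

Countably many sets $\{g>0\}$ cover the complement of $\overline{K_l}$; if $K_l=\emptyset$, take $g=1$. The boundary of a convex set is null, so the induction is complete. For $l=m$ we obtain $\tilde\delta=\delta$ almost everywhere. ∎

### B.3 Three tools for part (c)

Let $B(z,r)$ denote a closed ball in $\mathbb R^d$. Below, $c$ and $C$ are positive constants whose values may change. They may depend on $d$, the candidates, the rule and the trap, but never on $\Lambda$.

The first tool is a standard property of semialgebraic sets. Sets defined by first-order formulas over the reals are semialgebraic, and a semialgebraic function of one variable is polynomially bounded at infinity [5, Propositions 2.2.4 and 2.6.1]. We use this in the following form.

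**(G)** *Suppose that a first-order statement about real numbers $t,s$ holds, for each large $t$, for all sufficiently large $s$. Then there is an integer $N\ge1$ such that it holds with $s=t^N$ for all large $t$.*

The second tool controls a Bayes estimator in a complex neighborhood of a point.

**Lemma 4.** *Let $\Lambda$ be a nonzero finite measure, and suppose that $F_\Lambda\le F_\Lambda(z)+A$ on $B(z,r)$. Put $H=(1+A)/r$. For all $\zeta\in\mathbb C^d$ with $\|\zeta\|\le c/H$,*

$$\left|\frac{L_\Lambda(z+\zeta)}{L_\Lambda(z)}-1\right|\le\frac12,\qquad \|\delta_\Lambda(z+\zeta)\|\le CH .$$

*In particular, $\delta_\Lambda$ is holomorphic on this complex ball.*

*Proof.* Let $\mathrm E_z$ denote posterior expectation given $z$, so that $L_\Lambda(z+\zeta)/L_\Lambda(z)=\mathrm E_ze^{\zeta'\mu}$. The hypothesis at the $2d$ points $z\pm re_j$ gives $\mathrm E_ze^{r\|\mu\|_\infty}\le2de^A$. By Jensen's inequality,

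$$\mathrm E_ze^{\|\mu\|_\infty/H}\le(2de^A)^{1/(1+A)}\le2de .$$

The ratio is therefore bounded by $2de$ for $\|\zeta\|\le1/(\sqrt dH)$. By Cauchy's estimate, its gradient is bounded by $CH$ on the ball of half this radius. The ratio equals one at $\zeta=0$, and both claims follow. ∎

The third tool is a form of Hadamard's three circles theorem.

**Lemma 5.** *Let $x\in\mathbb R^d$ and $0<r\le s$. Suppose that $f$ is holomorphic with $|f|\le1$ on the open complex ball of radius $3s$ about $x$, and that $|f|\le\epsilon\le1$ on $B(x,r)$. Then*

$$|f|\le\epsilon^{\log2/\log(4s/r)}\qquad\text{on }B(x,s).$$

*Proof.* For a real unit vector $e$, consider

$$g(\omega)=f\left(x+\tfrac r2(\omega+\omega^{-1})e\right),\qquad 1\le|\omega|\le4s/r .$$

This function is holomorphic and bounded by one on the annulus, and it is bounded by $\epsilon$ on $|\omega|=1$. The three circles theorem gives $|g(\omega)|\le\epsilon^{1-\log|\omega|/\log(4s/r)}$. Every point $x+te$ with $r\le t\le s$ corresponds to a real $\omega\in[1,2s/r]$. ∎

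### B.4 Growth at a switching point

Regard the blind semialgebraic rule as a function on $\mathbb R^d$, and replace $J$ and $K$ by $\mathbb R^p\times J$ and $\mathbb R^p\times K$. We still have $K\subset\operatorname{conv}(J\cap K)$. Let $O_i$ be the interior of $\{\ell=i\}$. These sets cover almost all of $\mathbb R^d$, so

$$J=\bigcup_{i\ne j}\overline{O_i}\cap\overline{O_j}.$$

**Lemma 6.** *There are constants $C,t_0$ with the following property. Let $\Lambda$ be a finite measure with $F_\Lambda\ge0$ and $D(\delta,\Lambda)\le1$. If $t\ge t_0$, $z\in J$ and $\|z\|\le t$, then*

$$F_\Lambda(z)\le Ct^2\log^2\tau,\qquad\text{where }\ \tau=t+\max_{B(z,1/t)}F_\Lambda .$$

*Proof.* Write $F=F_\Lambda$ and $\rho=\tau^{-3}$. Choose $i\ne j$ with $z\in\overline{O_i}\cap\overline{O_j}$. We will bound $\delta_i-\delta_j$ on $B(z,\rho)$ from above and from below. Note that $\tau\ge t$, and that we may take $t_0$ as large as needed.

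*Step 1: a common complex neighborhood.* Apply Lemma 4 to $\Lambda$ with $r=1/t$ and $A=\tau-t$, so that $H\le\tau^2$. Apply it to each Bayes candidate with $r=1$; by (2) we can take $H\le Ct^2$. Affine candidates are bounded by $Ct$ on the complex unit ball about $z$.

Hence $\delta_\Lambda$, $\delta_i$ and $\delta_j$ are holomorphic and bounded by $C\tau^2$ on a complex ball of radius $c\tau^{-2}$ about $z$. Let $f$ be any coordinate of $\rho(\delta_\Lambda-\delta_i)$. For large $t_0$, we have $|f|\le1$ on the complex ball of radius $7\rho$ about $z$. Cauchy's estimate and Lemma 4 then give

$$\|\nabla f\|\le1/\rho,\qquad L_\Lambda\varphi\ge e^{F(z)-Ct^2}\qquad\text{on }B(z,\rho).\tag{6}$$

*Step 2: the upper bound.* By compactness, for each $s$ the sets $O_i\cap B(y,1/s)$, with $y\in\overline{O_i}$ and $\|y\|\le s$, all contain balls of a common positive radius. By (G), this radius can be taken to be $2s^{-N_0}$ for large $s$, with a fixed $N_0$. Taking $s=\tau^3$, we obtain

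$$B(x,2r)\subset O_i\cap B(z,\rho),\qquad r=\tau^{-3N_0}.$$

Let $h\le1$ be the maximum of $|f|$ on $B(x,r)$. By (6), $|f|\ge h/2$ on a ball of radius $hr/2$ inside $B(x,2r)$. There $\delta=\delta_i$, so

$$1\ge D(\delta,\Lambda)\ge c\,h^{d+2}r^de^{F(z)-Ct^2}.$$

Thus $h^{d+2}\le\exp\big(-F(z)+C_1(t^2+\log\tau)\big)$ for a constant $C_1$.

If $F(z)\le2C_1(t^2+\log\tau)$, the lemma holds. Otherwise $h\le e^{-cF(z)}$. Lemma 5, with center $x$ and $s=2\rho$, then gives $|f|\le\exp(-cF(z)/\log\tau)$ on $B(z,\rho)$. The same reasoning applies to $j$, so

$$\max_{B(z,\rho)}\|\delta_i-\delta_j\|\le C\tau^3\exp\left(-cF(z)/\log\tau\right).\tag{7}$$

*Step 3: the lower bound.* Put $L_i=L_{\Pi_i}$ for a Bayes candidate and $L_i=1$ for any other, and similarly for $j$. Let $g$ be a coordinate of $L_iL_j(\delta_i-\delta_j)$ which is not identically zero. It is entire. The bound $|L_{\Pi_i}(\zeta)|\le e^{\|\zeta\|^2/2}$ and Cauchy's estimate give $|g(\zeta)|\le Ce^{C\|\zeta\|^2}$.

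Fix a real point $z_0$, depending only on $i$ and $j$, with $g(z_0)\ne0$. Take $t_0\ge\|z_0\|$, so that $z_0\in B(z,2t)$. Apply Lemma 5 to $e^{-Ct^2}g$, with center $z$, $r=\rho$ and $s=2t$. Its exponent is at least $c/\log\tau$, and evaluating at $z_0$ yields

$$\max_{B(z,\rho)}|g|\ge\exp(-Ct^2\log\tau).$$

Since $L_iL_j\le e^{Ct^2}$ on this ball,

$$\max_{B(z,\rho)}\|\delta_i-\delta_j\|\ge\exp(-Ct^2\log\tau).\tag{8}$$

Comparing (7) and (8) proves the lemma. ∎

### B.5 Part (c)

We now iterate Lemma 6, in the manner of Borel's growth lemma in function theory (see [12]). Put

$$K(t)=\{z:\|z\|\le t,\ \operatorname{dist}(z,\mathbb R^d\setminus K)\ge2/t\},$$

where the distance to the empty set is infinite. These compact sets increase to $K$.

Each $K(t)$ lies in the convex hull of finitely many points of the open convex set $K$. Each of those points is a convex combination of finitely many points of $J\cap K$. Thus $K(t)\subset\operatorname{conv}(J\cap K(s))$ for all sufficiently large $s$. By Carathéodory's theorem this is a first-order statement. So (G) gives an $N$ such that

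$$K(t)\subset\operatorname{conv}\left(J\cap K(t^N)\right)\qquad\text{for all large }t.\tag{9}$$

Let $\Lambda$ be as in Lemma 6, and put $M(t)=\max_{K(t)}F_\Lambda$. If $z\in K(t^N)$, then $B(z,t^{-N})\subset K(2t^N)$. Convexity of $F_\Lambda$, (9) and Lemma 6 therefore give

$$M(t)\le\max_{J\cap K(t^N)}F_\Lambda\le Ct^{2N}\log^2\left(t^N+M(2t^N)\right).$$

Put $m=2N+1$. It follows that there is a $t_1>1$, independent of $\Lambda$, such that $K(t_1)\ne\emptyset$ and

$$M(t)\le t^m\log^2\left(3+M(t^m)\right)\qquad\text{for }t\ge t_1.\tag{10}$$

Increase $t_1$ so that $\exp(x^{1/4})-3\ge x^m$ for all $x\ge t_1^{2m}$.

Suppose that $M(t)\ge t^{2m}$ for some $t\ge t_1$. Then $M(t)/t^m\ge M(t)^{1/2}$, and (10) gives

$$M(t^m)\ge\exp\left(M(t)^{1/4}\right)-3\ge M(t)^m\ge(t^m)^{2m}.$$

By induction, $M(s)\ge s^{2m}$ along a sequence $s\to\infty$. This contradicts the bound $M(s)\le C_\Lambda+s^2/2$ from (2). Hence

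$$M(t_1)<t_1^{2m}\tag{11}$$

for every finite measure $\Lambda$ with $F_\Lambda\ge0$ and $D(\delta,\Lambda)\le1$.

Suppose now that $\delta$ is admissible, and let $0<\epsilon<1$. Take a measure from Lemma 1 with $D\le\epsilon$ and divide it by $\epsilon$. The resulting $\Lambda$ satisfies $D(\delta,\Lambda)\le1$. Its atom at zero gives $F_\Lambda\ge\log(1/\epsilon)$ everywhere. For small $\epsilon$ this contradicts (11). ∎

## C Proof of Theorem 1

Sufficiency is a case of Theorem 2(b). For necessity, let the selected estimator be admissible. By Theorem 2(a) the rule is blind. Fixing a generic value of $u$ shows that it agrees almost everywhere with a polyhedral rule on $\mathbb R^q$.

This rule is constant on the open cells of a finite hyperplane arrangement. Its switching set $J$ is the union of the intersections of the closures of two cells with different labels. Call these finitely many closed convex polyhedra *walls*. The rule is almost everywhere constant on any connected open set which meets no wall.

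A finite initial part of a decision list leaves a closed convex polyhedron undecided. Call the interior of this polyhedron *reachable* if the decisions already made agree with $\ell$ almost everywhere. The whole space is reachable, by the empty list. Choose a reachable set $K$ which meets the smallest possible number of walls.

If $K$ meets no wall, then it is empty or the rule is almost everywhere constant on it. A final "else" completes the required list. We show that the other case cannot occur.

Suppose that $K$ meets a wall, and let $P\subset\overline K$ be the closed convex hull of $J\cap K$. If a wall $W$ meets $K$, then $W\cap K$ is dense in the polyhedron $W\cap\overline K$. So $P$ is the closed convex hull of finitely many polyhedra, and is itself a polyhedron [6, Theorem 19.6].

For each inequality $a'v\le b$ defining $P$, the open convex set $K\cap\{a'v>b\}$ misses $J$. The rule is almost everywhere constant there, so we can append this test to the list. Therefore $K^*=\operatorname{int}P\subset K$ is reachable. By minimality, it meets every wall that $K$ meets. In particular, it is nonempty.

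For each such wall $W$, the convex set $W\cap K\subset P$ contains an interior point of $P$. Considering segments from that point shows that $W\cap K^*$ is dense in $W\cap K$. The closed convex hull of $J\cap K^*$ is therefore again $P$.

A convex set in $\mathbb R^q$ contains the interior of its closure, so $K^*\subset\operatorname{conv}(J\cap K^*)$. Thus $K^*$ is a trap, contrary to Theorem 2(c). ∎

## D Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Let $\gamma>0$ be a lower bound on the distances between different sets $E_i$. Let their union lie in the ball of radius $s>0$ about the origin. We build the list greedily.

Among the points of the union which are still undecided, choose a point $x$ of largest norm. Append the test

$$x'v>\|x\|^2-\gamma^2/2,$$

with the label of $x$. Every undecided point $v$ of the union which passes this test satisfies

$$\|v-x\|^2\le2\|x\|^2-2x'v<\gamma^2,$$

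so it receives the correct label. The undecided points of the union still form a compact set.

Every $v$ with $\|v-x\|<\gamma^2/(2s)$ passes the test. The chosen points are therefore uniformly separated, and the construction stops after finitely many steps. Add an arbitrary final "else".

For the second statement, note that on a bounded parameter set the densities of $v$ are bounded by a single integrable function. By inner regularity, choose compact sets $E_i\subset\{\ell=i\}$ such that this function has integral at most $\epsilon$ outside their union. Then apply the first statement. ∎

*Proof of Theorem 3.* For each $A\subset\{1,\dots,p\}$, take the prior under which the coordinates of $\beta^T$ and $\beta^C$ in $A$ are independent standard normal variables and all others vanish. Its Bayes estimator of $\beta^U$ is the difference of two ridge regressions on $A$. Almost surely its nonzero coordinates are exactly those in $A$. These candidates are distinct and satisfy Assumption A.

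Put $W_n=V^P(V^T)^{-1}$. By (4), $W_n\to wI$, so

$$\epsilon_n=\left(n^{-1/2}+\|W_n-wI\|\right)^{1/2}\to0 .$$

Since $\hat\beta^P=W_n\hat\beta^T+(I-W_n)\hat\beta^C$, we have

$$\hat\beta^P=w\beta^T+(1-w)\beta^C+O_P(\epsilon_n^2).\tag{12}$$

Consider the pairwise disjoint compact sets

$$E_A=\{b:\ |b_j|\le\epsilon_n\text{ for }j\notin A,\quad 2\epsilon_n\le|b_j|\le1/\epsilon_n\text{ for }j\in A\}.$$

The map from $\hat\beta^P$ to $v$ is linear and invertible. So Lemma 2 provides a blind decision list choosing $A$ whenever $\hat\beta^P\in E_A$. Let $\hat\beta^U_n$ be the selected estimator. It is admissible by Theorem 1.

By (12) and the assumption on the coefficients, $\mathrm P(\hat\beta^P\in E_S)\to1$. This proves the first limit.

In either group, the ridge and least squares estimators on $S$ differ by

$$(\sigma^{-2}X_S'X_S+I)^{-1}\hat\beta_S=O_P(1/n).$$

Here $X_S$, $\sigma$ and $\hat\beta_S$ are that group's restricted design, error standard deviation and restricted least squares estimator. This proves the second limit. ∎
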